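\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A Linear Program Determines the Best Roaming Token for Estimation over I.I.D. Networks, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A token that roams a network and collects the agents' statistics can match the asymptotic error of a fusion center, but the number of samples by which it trails the center depends on its route. We determine the smallest such number, up to logarithmic factors, for every directed network of $n$ agents that is i.i.d.\ in time and strongly connected on the average. The answer is the value $\Lambda$ of a linear program that extends the Held--Karp relaxation of the traveling salesman problem. In a Gaussian model, every unbiased estimator carried on a data-independent route trails by at least $\Lambda/8$ samples. Conversely, given the link statistics, we construct a route that trails by $O(\Lambda\log^2 n\log\log n)$ samples in every linear model with uncorrelated noise. A power of $\log n$ is unavoidable in this comparison. For undirected networks with independent links and expected minimum cut $\lambda$, we also show that a greedy route visits all agents in $O(n(1+1/\lambda)\log n)$ expected steps, which is sharp for $\lambda\le1$.
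\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed estimation, agents repeatedly measure an unknown parameter and combine their measurements over unreliable links. The benchmark is a fusion center that sees every measurement at once. Algorithms of the \textit{consensus+innovations} type attain its asymptotic error, with all agents transmitting at every step \cite{kar}. Incremental methods instead pass one message along a Markov chain \cite{johansson,ram}.

Balthazar, Xavier and Sinopoli \cite{bxs} showed that one message suffices to attain the benchmark. In their algorithm all agents keep measuring, and a roaming token picks up their latest statistics. Any Markov rule that gives each available link a probability bounded away from zero is asymptotically optimal. Their tail bounds have constants exponential in the number $n$ of agents, and they leave open the finite-time error and its dependence on the rule.

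This dependence is strong. The error is governed by the ages of the agents' contributions to the token. On the static network with links $i\to i+1$ and $i\to1$, a token that picks a neighbor uniformly has exponentially large mean ages, while one that follows the cycle has ages below $n$. Fixed tours can also be poor. If each link of the complete graph works independently with probability $1/n$, a token that waits for prescribed links has ages of order $n^2$, while one that takes any link has ages of order $n$. We ask how well the best route does on an arbitrary random network.

Earlier work answers this only for static networks, where minimizing the largest mean age is, up to constants, the asymmetric traveling salesman problem. Its value is within $O(\log n)$ of the Held--Karp program \cite{hk} by the method of Frieze, Galbiati and Maffioli \cite{fgm}, and within a constant by the theorem of Svensson, Tarnawski and V\'egh \cite{stv}. Age-optimal routes on static graphs are studied in \cite{tripathi}. On changing graphs, cover times have been bounded for particular walks \cite{lamprou,denysyuk}, and token optimization methods have been analyzed for a given chain \cite{hendrikx,even}. The closest control problems are steered random walks on a fixed graph \cite{hss,bukh} and the salesman problem with costs revealed on arrival \cite{toriello}. We know of no earlier polylogarithmic characterization of the best route for general random links.

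The difficulty is that waiting is shared. An agent may quickly obtain \emph{some} useful link although each particular link is rare. A token that exploits this cannot choose where it lands, and so it can neither follow a tour nor retrace its steps.

\textit{Contributions:} For i.i.d.\ directed networks that are strongly connected on the average, with arbitrary dependence among the links of one step, we define a linear program with value $\Lambda$. If $\Delta^*$ is the least achievable value of the largest mean age, we prove
\begin{equation}\label{eq:main}
\Lambda/8\;\le\;\Delta^*\;\le\;O(\Lambda\log^2 n\log\log n).
\end{equation}
The lower bound allows the token unlimited memory and a view of the whole current network. The route in the upper bound is computed in advance from the link statistics. It then uses only the current links of the agent holding the token, and it comes with an error bound for every finite time. We give networks with $\Delta^*=\Omega(\Lambda\sqrt{\log n/\log\log n})$, so only the power of the logarithm in \eqref{eq:main} can be improved. For undirected independent links we prove a bound in terms of the minimum cut with a single logarithm.

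The main tool is a way to cut any circulation into random closed walks that a token can execute cheaply (Lemma~\ref{lem:loop}). It roots each walk at its highest agent in a random ranking. The harmonic bound for random rankings is familiar from \cite{ckr}. Splicing closed walks level by level follows \cite{fgm}, and the outline of our greedy analysis follows \cite{rsl}.

Section~\ref{sec:model} gives the model and the program, and Section~\ref{sec:token} the estimator and the route. Section~\ref{sec:main} proves \eqref{eq:main}. Section~\ref{sec:consensus} compares tokens with consensus, and Section~\ref{sec:sym} treats undirected networks.

\textit{Notation:} For a nonnegative vector $g$, $g(S)=\sum_{v\in S}g_v$ and $|g|$ is the sum of all entries. For arc weights $f$, $f_u=(f_{uv})_{v\ne u}$ and $f^+(S)=\sum_{u\in S,v\notin S}f_{uv}$. A \emph{circulation} is an $f\ge0$ with equal inflow and outflow at each node. A \emph{cut} is a nonempty proper set of agents. We write $x^+=\max(x,0)$ and $\gamma=1+\ln n$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

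\section{Model and assumptions}\label{sec:model}

There is a set $\V$ of $n\ge3$ synchronized agents. At times $t=1,2,\ldots$, agent $i$ measures
\[
y_i(t)=H_i\theta+w_i(t).
\]

\begin{assumption}\label{asp:noise}
The noise has mean zero, is independent over time, and is uncorrelated across agents, with $\var w_i(t)=C_i\succ0$. With $B_i=H_i^\top C_i^{-1}H_i$, the matrix $\Sigma_c=\sum_iB_i$ is invertible.
\end{assumption}

The best linear unbiased estimator at a fusion center has covariance $\Sigma_c^{-1}/t$.

\paragraph*{Network model} Let $A(t)$ be the adjacency matrix of the directed links available at time $t$, and let $N_u(t)$ be the set of out-neighbors of $u$. We use the random network model of \cite{bxs}.

\begin{assumption}\label{asp:net}
The matrices $A(t)$ are i.i.d.\ and independent of the noise. The graph of $\E A(t)$ is strongly connected.
\end{assumption}

For $S\subseteq\V\setminus\{u\}$ put $\rho_u(S)=\PP[N_u(t)\cap S\ne\emptyset]$. For $g\ge0$ define
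\[
\norm{g}_u=\min\{x\ge0:\ g(S)\le x\rho_u(S)\text{ for all }S\},
\]
with value $\infty$ if there is no such $x$. This function is monotone and homogeneous, and $\norm g_u\ge|g|$.

\paragraph*{Roaming token} The token is at agent $p(t)$ and is the only means of communication. A \emph{route} chooses $p(t+1)\in\{p(t)\}\cup N_{p(t)}(t)$ as a function of $A(1),\ldots,A(t)$ and of auxiliary randomness, independent of the network and the noise.

\begin{lemma}[Feasible steps]\label{lem:step}
Let Assumption~\ref{asp:net} hold. Under any route, given the history before $A(t)$ is drawn and $p(t)=u$, the probabilities $q_v$ of moving to $v\ne u$ satisfy $\norm q_u\le1$. Conversely, agent $u$ can realize any $q\ge0$ with $\norm q_u\le1$ by observing only $N_u(t)$.
\end{lemma}
\begin{proof}
A move into $S$ requires $N_u(t)\cap S\neq\emptyset$, and $A(t)$ is independent of the history. For the converse, give each possible neighborhood $N$ a supply $\PP[N_u(t)=N]$ that may be shipped to members of $N$, and give $v$ a demand $q_v$. By the max-flow min-cut theorem, the demands can be met if $q(S)\le\rho_u(S)$ for all $S$. The shipments define a randomized choice of neighbor.
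\end{proof}

\paragraph*{Ages} Let $\tau_i(t)$ be the last time up to $t$ at which the token was at $i$, or $0$ if there is none. The \emph{age} of $i$ is $a_i(t)=t-\tau_i(t)$. The \emph{deficiency} of a route is
\[
\Delta=\max_i\ \limsup_{t\to\infty}\E a_i(t),
\]
and $\Delta^*$ is its infimum over routes. Lemma~\ref{lem:error} shows that it measures lost samples, as in \cite{hl}.

\paragraph*{The linear program} Define
\begin{equation}\label{eq:lp}
\begin{aligned}
\Lambda=\min\ &\sum_{u\in\V}\norm{f_u}_u\\
\text{s.t. }&f\text{ is a circulation},\\
&f^+(S)\ge1\text{ for every cut }S.
\end{aligned}
\end{equation}
This is linear in $f$ and auxiliary variables $x_u$ with $f_u(S)\le x_u\rho_u(S)$. Here $f_{uv}$ stands for the number of moves from $u$ to $v$, and $x_u$ for the time spent at $u$. Under Assumption~\ref{asp:net}, $n\le\Lambda<\infty$.

For a static network, \eqref{eq:lp} is the Held--Karp program. If the links out of $u$ are independent with probabilities $\pi_{uv}$, then $\rho_u(S)\ge1-e^{-\pi_u(S)}\ge\pi_u(S)/(1+\pi_u(S))$. Hence, with $0/0=0$,
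\begin{equation}\label{eq:indep}
\norm g_u\le|g|+\max_v g_v/\pi_{uv}\le2\norm g_u .
\end{equation}
The maximum over $v$ expresses the sharing of waiting time.

\section{Token estimator}\label{sec:token}

We use the estimator of \cite{bxs} without its regularization. Let $\overline y_i(t)$ be the mean of the first $t$ measurements of agent $i$. The token carries the sums, over visited agents,
\[
K(t)=\sum_iB_i,\qquad d(t)=\sum_iH_i^\top C_i^{-1}\overline y_i(\tau_i(t)),
\]
and the number of these agents. At each visit, the agent replaces its old term in $d$ by the current one. The estimate is $s(t)=K(t)^{-1}d(t)$ once all agents have been visited, and $0$ before.

Divide time into consecutive epochs of $\Gamma$ instants. A route has \emph{period} $\Gamma$ if each agent is visited in each epoch with probability at least $1/2$, given the history at the start of that epoch.

\begin{lemma}[Ages determine the error]\label{lem:error}
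Let Assumptions~\ref{asp:noise} and \ref{asp:net} hold.

(a) A route of period $\Gamma$ has $\Delta\le3\Gamma$, and for all $t\ge1$,
\begin{multline}\label{eq:mse}
\E\big[(s(t)-\theta)(s(t)-\theta)^\top\big]\\
\preceq\Big(\frac1t+\frac{6\Gamma}{t^2}+4\cdot2^{-t/(2\Gamma)}\Big)\Sigma_c^{-1}+2n2^{-t/\Gamma}\theta\theta^\top .
\end{multline}

(b) Let $y_i(t)=\theta_i+w_i(t)$, with $\theta\in\mathbb R^n$ and independent standard Gaussian noise. For any route and any token contents, an unbiased estimator of $\theta_i$ computed by the holder at time $t$ has variance at least $1/t+\E a_i(t)/t^2$.
\end{lemma}
\begin{proof}
(a) Any $k$ consecutive epochs all miss $i$ with probability at most $2^{-k}$. Therefore $\E a_i(t)\le3\Gamma$, $\PP[a_i(t)>t/2]\le4\cdot2^{-t/(2\Gamma)}$, and $\PP[\tau_i(t)=0]\le2\cdot2^{-t/\Gamma}$.

Given a trajectory that has visited every agent, $s(t)$ is unbiased with covariance $\Sigma_c^{-1}(\sum_iB_i/\tau_i(t))\Sigma_c^{-1}$. Use $1/\tau_i\le1/t+2a_i/t^2$ when $a_i\le t/2$, and $1/\tau_i\le1$ otherwise. On the remaining trajectories the error is $-\theta$.

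(b) The holder's knowledge is a function of the randomness behind the route and of the $y_j(k)$ with $k\le\tau_j(t)$. The Fisher information of these variables about $\theta_i$ is $\E\tau_i(t)$. The Cram\'er--Rao bound gives variance at least $1/(t-\E a_i(t))\ge 1/t+\E a_i(t)/t^2$.
\end{proof}

Our route is built from loops. A \emph{loop} $\ell$ is a randomized rule that starts at an agent, its \emph{root}, moves by steps realized as in Lemma~\ref{lem:step}, and ends at the root. Write $c_\ell<\infty$ for its expected duration and $b_\ell(v)$ for the probability that it visits $v$. Since the network is i.i.d., a loop can be interrupted and later resumed at the same agent without changing its law.

Section~\ref{sec:main} constructs a home agent and a family of loops with intensities $\nu_\ell>0$. Algorithm~\ref{alg} runs them, with a repetition parameter $\kappa$.

\begin{algorithm}
\caption{One epoch of the route}\label{alg}
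\begin{algorithmic}[1]
\State Move to the home agent in least expected time.
\State Start a \emph{round} by calling \textsc{Launch}(home).
\Procedure{Launch}{$u$}
\For{each loop $\ell$ rooted at $u$}
\State Run a Poisson$(2\kappa\nu_\ell)$ number of copies of $\ell$. Whenever an agent $v$ is reached for the first time in this round, suspend the copy, call \textsc{Launch}$(v)$, and resume.
\EndFor
\EndProcedure
\State Wait if finished early. Abort when the epoch ends.
\end{algorithmic}
\end{algorithm}

\paragraph*{Implementation} There will be at most $8n$ loops, each with one bit of internal state. For routing, the token therefore carries $O(\log n)$ bits. An agent launches at most once per round, so it stores at most one suspended copy. Each agent also keeps a table of transition probabilities. Given a solution of \eqref{eq:lp}, these tables are obtained from maximum flows, linear systems and random choices. They do not depend on the measurement model.

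\section{Main Results}\label{sec:main}

Theorem~\ref{thm:lower} gives the left side of \eqref{eq:main}, and Theorem~\ref{thm:upper} the right side. Assumption~\ref{asp:net} is in force throughout.

\begin{theorem}[Lower bound for every route]\label{thm:lower}
Every route has $\Delta\ge\Lambda/8$. Hence, in the Gaussian model of Lemma~\ref{lem:error}(b), there is an $i$ such that unbiased estimators at the token satisfy
\[
\limsup_{t\to\infty}t^2\big(\var\hat\theta_i(t)-1/t\big)\ge\Lambda/8 .
\]
\end{theorem}
\begin{proof}
Suppose $\Delta<\infty$. Let $F_{uv}$ be the expected number of moves from $u$ to $v$ during the instants $1,\ldots,T$. By Lemma~\ref{lem:step}, $\norm{F_u}_u$ is at most the expected time spent at $u$. Inflow and outflow differ by at most one at each agent. Any limit point $f$ of $F/T$ is thus a circulation with $\sum_u\norm{f_u}_u\le1$.

Fix a cut $S$, with $i\in S$ and $j\notin S$. If the token crosses the cut $X$ times, the $T$ instants split into $X+1$ stays on one side. At the $k$th instant of a stay, $a_i+a_j\ge k$. By convexity,
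\[
2\Delta T+o(T)\ge\E\sum_{t\le T}\big(a_i(t)+a_j(t)\big)\ge\frac{T^2}{2(\E X+1)} .
\]
At least $(X-1)/2$ crossings leave $S$, so $f^+(S)\ge1/(8\Delta)$. Thus $8\Delta f$ is feasible in \eqref{eq:lp}.
\end{proof}

For the upper bound, fix an optimal $f$ and put $x_u=\norm{f_u}_u$.

For a nonempty $T\subseteq\V$, let $h_T(u)$ be the least expected time to reach $T$ from $u$. This is a finite stochastic shortest path problem, so a stationary rule attains $h_T$ and Bellman's equation holds \cite{bt}. That equation gives $\sum_vq_v(h_T(u)-h_T(v))\le1$ whenever $\norm q_u\le1$. Take $q=f_u/x_u$ and delete the entries with $h_T(v)>h_T(u)$. We obtain, for all $u$,
\begin{equation}\label{eq:bellman}
\sum_vf_{uv}\big(h_T(u)-h_T(v)\big)^+\le x_u .
\end{equation}

\begin{lemma}[Reaching one target]\label{lem:hit}
$h_T(u)\le\Lambda$ for all $u$ and $T$.
\end{lemma}
\begin{proof}
For $0\le\alpha<\max h_T$ the set $\{h_T>\alpha\}$ is a cut, so $f^+(\{h_T>\alpha\})\ge1$. Integrate over $\alpha$ and apply \eqref{eq:bellman}.
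\end{proof}

We will use the theorem of Nash-Williams and Tutte \cite{nw,tutte}: a $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees. By scaling and taking limits, it has the following form.

\smallskip
\noindent\textit{Tree packing.} If undirected edge weights give every cut weight at least $2$, there is a random spanning tree that contains each edge with probability at most its weight.

\begin{lemma}[Splitting the circulation]\label{lem:split}
Let $U\subseteq\V$ have $m\ge2$ agents. There is a flow $g$ with $0\le g\le f$ that is balanced outside $U$, and whose imbalances $\sigma_u=|\sum_v(g_{uv}-g_{vu})|$ satisfy $\sum_{u\in U}\sigma_u\ge m/6$.
\end{lemma}
\begin{proof}
Apply tree packing to the weights $f_{uv}+f_{vu}$. In each tree, choose $\lfloor m/2\rfloor$ disjoint pairs from $U$ with least total distance. Their paths are edge-disjoint, since otherwise an exchange of partners would shorten them.

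Color the agents of $U$ independently and uniformly with two colors. Each pair is bichromatic with probability $1/2$. So for some fixed coloring, the expected number of bichromatic pairs in the random tree is at least $\lfloor m/2\rfloor/2\ge m/6$.

Every cut that separates the two colors then has weight at least $m/6$. As $f$ is a circulation, it has $f^+(S)\ge m/12$. Let $g$ be a maximum flow from one color to the other, with capacities $f$. Its value is at least $m/12$, and $\sum_u\sigma_u$ is twice the value.
\end{proof}

\begin{lemma}[An efficient loop]\label{lem:loop}
Let $U\subseteq\V$ have $m\ge2$ agents. There is a loop $\ell$ with root $r\in U$ such that
\[
0<c_\ell\le\frac{24\gamma\Lambda}{m}\sum_{v\in U\setminus\{r\}}b_\ell(v).
\]
\end{lemma}
\begin{proof}
\emph{A chain with two modes.} Take $g$ from Lemma~\ref{lem:split}, and put $g^1=g$ and $g^0=f-g$. These flows have opposite imbalances. On the states $(u,e)\in\V\times\{0,1\}$, give the arc $(u,e)\to(v,e)$ weight $g^e_{uv}$.

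For each $u$ with $\sigma_u>0$, let $e$ be the mode with excess outflow at $u$. Add a \emph{switch state} $\hat u$ and arcs $(u,1-e)\to\hat u\to(u,e)$ of weight $\sigma_u$. The weights now form a circulation.

Let $\mu(a)$ be the weight leaving state $a$, and discard states with $\mu(a)=0$. Let $P$ be the Markov chain that follows arcs in proportion to their weights. Then $\mu$ is stationary, all states are recurrent, and $\mu(\hat u)=\sigma_u$. A switch state changes the mode in only one direction. Hence every excursion from $\hat r$ back to $\hat r$ contains $D\ge1$ distinct other switch states.

\emph{The loops.} Rank $U$ uniformly at random. For $r$ with $\sigma_r>0$, let $R_r$ consist of $\hat r$ and all switch states of higher rank. Let $\varphi_r(a)$ be the probability that the chain started at $a$ first meets $R_r$ at $\hat r$, counting time zero. Let $a_r$ be the unique successor of $\hat r$, and put $\beta_r=\varphi_r(a_r)$.

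If $\beta_r>0$, the loop $\ell_r$ is the excursion from $\hat r$ conditioned to avoid switch states of higher rank. It starts at $a_r$, stops at $\hat r$, and follows the Doob transform
\[
P(a,a')\varphi_r(a')/\varphi_r(a).
\]

\emph{Execution by the token.} Arcs into and out of switch states take no time. At $a=(u,e)$, let $z_v$ be the transformed probability of going to $(v,e)$. Since $\varphi_r\le1$ and $g^e\le f$,
\[
z_v\le\frac{f_{uv}}{\mu(a)\varphi_r(a)},\qquad\text{so}\qquad\norm z_u\le\frac{x_u}{\mu(a)\varphi_r(a)} .
\]
The agent takes the switch with probability $1-|z|$. Otherwise it repeats the feasible step $z/\norm z_u$ until the token moves, which takes $\norm z_u/|z|$ steps on average. This produces the required transition at expected cost $\norm z_u$.

Let $G_r(a)$ be the expected number of visits to $a$ by the chain $P$ started at $a_r$, before it meets $R_r$. The loop visits $a$ on average $G_r(a)\varphi_r(a)/\beta_r$ times. The factors $\varphi_r(a)$ cancel, and so
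\begin{equation}\label{eq:cost}
\sigma_r\beta_rc_{\ell_r}\le\sum_{a=(u,e)}x_u\,\frac{\sigma_rG_r(a)}{\mu(a)} .
\end{equation}

\emph{Total cost.} Let $P^*(a',a)=\mu(a)P(a,a')/\mu(a')$ be the reversed chain. Reverse each path from $\hat r$ to $a$ counted by $G_r(a)$. This shows that $\sigma_rG_r(a)/\mu(a)$ is the probability that $P^*$, started at $a$, meets $\hat r$ before every switch state of higher rank.

List the distinct switch states in the order in which $P^*$ first meets them. The $k$th outranks all earlier ones with probability $1/k$. So the sum over $r$ of these probabilities has mean at most $\sum_{k\le m}1/k\le\gamma$ over the ranking. There are two modes, and \eqref{eq:cost} gives
\begin{equation}\label{eq:total}
\E_{\rm rank}\sum_r\sigma_r\beta_rc_{\ell_r}\le2\gamma\Lambda .
\end{equation}

\emph{Total coverage.} Given an unconditioned excursion from $\hat r$, the root outranks its $D$ other switch states with probability $1/(D+1)$. A visit to $\hat v$ is a visit to agent $v$. Therefore
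\begin{equation}\label{eq:gain}
\begin{aligned}
\E_{\rm rank}\sum_r\sigma_r\beta_r\sum_{v\in U\setminus\{r\}}b_{\ell_r}(v)
&\ge\sum_r\sigma_r\E_{\hat r}\frac{D}{D+1}\\
&\ge\frac12\sum_r\sigma_r\ge\frac m{12}.
\end{aligned}
\end{equation}
By \eqref{eq:total} and \eqref{eq:gain}, some ranking and some $r$ with $\sigma_r\beta_r>0$ have the stated ratio. That loop visits another agent, so $c_\ell>0$.
\end{proof}

\begin{lemma}[Removing a fraction of the agents]\label{lem:level}
Let $U\subseteq\V$ have $m\ge2$ agents. There are a set $W\subsetneq U$ with $|W|\ge m/8$, and at most $m$ loops rooted in $U\setminus W$ with intensities $\nu_\ell$, such that
\[
\sum_\ell\nu_\ell c_\ell\le48\gamma\Lambda,\qquad\sum_\ell\nu_\ell b_\ell(v)\ge\frac12\quad(v\in W).
\]
\end{lemma}
\begin{proof}
Give each agent of $U$ a load, initially $0$, and call it active while its load is below $1$. While more than $m/2$ agents are active, apply Lemma~\ref{lem:loop} to the active set. Add $\nu_\ell b_\ell(v)$ to the load of each active $v$ other than the root, where $\nu_\ell$ is the least value at which one of these loads reaches $1$.

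There are at most $m$ iterations. Each unit of added load costs at most $48\gamma\Lambda/m$, and the total load is at most $m$. This gives the bound on $\sum\nu_\ell c_\ell$. At the end, at least $m/2$ agents have load $1$, all of it from loops rooted elsewhere.

Put each agent of $U$ in a set $R$ independently with probability $1/2$, and keep only the loops rooted in $R$. Let $W$ consist of the agents outside $R$ whose load was $1$ and whose remaining load is at least $1/2$. For an agent with load $1$, the kept and discarded loads have the same law, and they are independent of its own membership in $R$. It therefore lies in $W$ with probability at least $1/4$. Some $R$ thus gives $|W|\ge m/8$, and such an $R$ is nonempty.
\end{proof}

\begin{theorem}[A nearly optimal route]\label{thm:upper}
Under Assumption~\ref{asp:net}, the loops and parameters of Algorithm~\ref{alg} can be chosen from the law of $A(t)$ so that the route has period
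\[
\Gamma=O(\Lambda\log^2n\log\log n).
\]
Hence \eqref{eq:main} holds. If Assumption~\ref{asp:noise} also holds, the estimator satisfies \eqref{eq:mse} with this $\Gamma$ for every $t\ge1$.
\end{theorem}
\begin{proof}
Put $U_0=\V$. While $|U_j|\ge2$, apply Lemma~\ref{lem:level} to $U_j$ to obtain $W_j$ and the loops of \emph{level} $j$. Put $U_{j+1}=U_j\setminus W_j$. After $J\le8\ln n$ levels one agent remains, and it is the home agent. There are at most $\sum_{j<J}|U_j|\le8n$ loops.

Consider a round without the deadline. We may sample in advance the Poisson numbers of all loops and independent trajectories for all copies. Each agent launches at most once, so each copy is run at most once. The round therefore ends, and its expected duration is at most
\[
M=2\kappa\cdot J\cdot48\gamma\Lambda .
\]

Call the home agent \emph{served}. Call $v\in W_j$ served if some copy of level $j$ visits $v$ and has a served root. By downward induction on $j$, every served agent is visited in the round.

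For $v\in W_j$, the number of copies of level $j$ that visit $v$ is Poisson with mean at least $\kappa$. It is zero with probability at most $e^{-\kappa}$. Otherwise, select one such copy by a rule that looks only at level $j$. Its root lies in $U_{j+1}$. The set of served agents in $U_{j+1}$ depends only on higher levels, and so it is independent of this selection.

Let $\delta_j$ be the largest probability that an agent of $U_j$ is not served. We have shown that $\delta_j\le\delta_{j+1}+e^{-\kappa}$, and $\delta_J=0$. With $\kappa=\ln(4J)$, this gives $\delta_0\le1/4$.

Take $\Gamma=\lceil4(\Lambda+M)\rceil+1$. By Lemma~\ref{lem:hit} and Markov's inequality, the trip home and the round fit in the epoch with probability at least $3/4$, from any starting agent. Each agent is thus visited with conditional probability at least $1/2$. The remaining claims follow from Lemma~\ref{lem:error} and Theorem~\ref{thm:lower}.
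\end{proof}

The program also determines the time needed to collect a contribution from every agent. Let $T_{\rm cov}$ be the least expected time to visit all agents, from the worst starting agent.

\begin{corollary}\label{cor:cover}
Under Assumption~\ref{asp:net}, $\Lambda/2\le T_{\rm cov}\le O(\Lambda\log^3n)$.
\end{corollary}
\begin{proof}
A walk that covers $\V$ and returns to its start can be made in expected time at most $2T_{\rm cov}$. Its expected link counts are feasible in \eqref{eq:lp}, with cost at most this time by Lemma~\ref{lem:step}.

For the upper bound, take $\kappa=\ln(4n)$ in the preceding proof. With probability at least $3/4$, every agent other than home is visited by a copy of its own level, and then all agents are served. Each epoch thus covers $\V$ with conditional probability at least $1/2$.
\end{proof}

\section{Comparison with consensus}\label{sec:consensus}

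In the simulations of \cite{bxs}, the token was more accurate than \textit{consensus+innovations}. For the related running consensus algorithm \cite{braca}, a comparison holds on every network. The argument uses the known connection between noisy consensus and hitting times; see \cite{jo}.

Let $y_i(t)=\theta+w_i(t)$ be scalar, with $C_i=1$. Let $Q(t)$ be a symmetric stochastic matrix determined by $A(t)$, whose off-diagonal entries vanish on unavailable links. Running consensus computes $z(t)=Q(t)z(t-1)+y(t)$ from $z(0)=0$, and agent $i$ reports $z_i(t)/t$. The central variance is $1/(nt)$, so agent $i$ trails the center by
\[
D_i=\lim_{t\to\infty}t\big(nt\var(z_i(t)/t)-1\big)\in[0,\infty]
\]
samples.

\begin{proposition}\label{prop:consensus}
Under Assumptions~\ref{asp:noise} and \ref{asp:net}, every such choice of weights satisfies $\Delta^*\le2\max_iD_i$. On the static path, $\Delta^*\le2n$, while $\max_iD_i=\Omega(n^2)$ for all such weights.
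\end{proposition}
\begin{proof}
Put $\overline Q=\E Q(t)$, and let $e_i$ be the $i$th coordinate vector. Expanding the recursion and using Jensen's inequality gives
\begin{align*}
D_i&=\sum_{k\ge0}\big(n\E\norm{e_i^\top Q(k)\cdots Q(1)}_2^2-1\big)\\
&\ge\sum_{k\ge0}\big(n(\overline Q^{2k})_{ii}-1\big),
\end{align*}
where all terms are nonnegative. If all $D_i$ are finite, $\overline Q$ is irreducible and aperiodic. Let $\lambda_l$ and $\psi_l$, $l\ge2$, be its nontrivial eigenvalues and orthonormal eigenvectors. The last sum equals $n\sum_l\psi_l(i)^2/(1-\lambda_l^2)$.

A token that follows the rows of $Q(t)$ is a reversible chain with matrix $\overline Q$. Its limiting mean age at $i$ is the mean hitting time of $i$ from the uniform law, which is $n\sum_l\psi_l(i)^2/(1-\lambda_l)$ \cite[Ch.~2--3]{af}. This is at most $2D_i$.

On the path, this hitting time for $i=1$ is $\sum_{u<n}(n-u)^2/(n\overline Q_{u,u+1})=\Omega(n^2)$. A token that sweeps back and forth has all ages below $2n$.
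\end{proof}

Thus the route of Theorem~\ref{thm:upper}, with one transmission per step, is within logarithmic factors of the best symmetric running consensus. It can also be better by a factor of nearly $n$.

\section{Other assumptions on the network instantiations}\label{sec:sym}

For undirected networks a simpler route is available. The \emph{greedy route} always follows an optimal rule for reaching the set of unvisited agents, and it restarts when that set is empty. It needs the link statistics and the current unvisited set.

Let $\Lambda_s\ge\Lambda$ be the value of \eqref{eq:lp} under the extra constraint $f_{uv}=f_{vu}$.

\begin{lemma}[Few greedy steps are long]\label{lem:greedy}
Let Assumption~\ref{asp:net} hold and let $\Lambda_s<\infty$. Let $u_1,\ldots,u_n$ be any ordering of $\V$, and put $T_i=\{u_{i+1},\ldots,u_n\}$. For each $r>0$, at most $12\Lambda_s/r$ indices $i<n$ have $h_{T_i}(u_i)\ge r$.
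\end{lemma}
\begin{proof}
Let $f$ attain $\Lambda_s$, and put $x_u=\norm{f_u}_u$. Inequality \eqref{eq:bellman} holds for this $f$ as well. Let $i_1<\cdots<i_k$ be the indices in question. Write $h_j=h_{T_{i_j}}$ and $h_0=0$. Then
\[
h_0\le\cdots\le h_k,\qquad h_{j-1}(u_{i_j})=0,\qquad h_j(u_{i_j})\ge r .
\]
For $0<\alpha<r/4$, define
\[
S_j(\alpha)=\{u:\ h_{j-1}(u)<\alpha,\ h_j(u)>r-\alpha\}.
\]
This set contains $u_{i_j}$ and omits $u_n$. Hence
\begin{equation}\label{eq:cells}
\frac{kr}4\le\sum_{j=1}^k\int_0^{r/4}f^+(S_j(\alpha))\,d\alpha .
\end{equation}

Let $j(u)$ be the first $j$ with $h_j(u)\ge r/2$, or $k+1$ if there is none. Agent $u$ can belong to $S_j(\alpha)$ only for $j=j(u)$. Put $d_j(u,v)=(h_j(u)-h_j(v))^+$ and $d_{k+1}=0$.

Fix an arc $(u,v)$ with $j=j(u)\le k$. Let $I$ be the set of $\alpha$ for which $u\in S_j(\alpha)$ and $v\notin S_j(\alpha)$. If $I$ is nonempty, then $h_{j-1}(u)<r/4$ and $h_j(u)>3r/4$. Its length $|I|$ is bounded as follows.
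\begin{itemize}
\item If $j(v)>j$, then $h_j(v)<r/2$, so $|I|\le r/4\le d_j(u,v)$.
\item If $j(v)<j$, then $h_{j(v)}(u)<r/4$ and $h_{j(v)}(v)\ge r/2$, so $|I|\le r/4\le d_{j(v)}(v,u)$.
\item If $j(v)=j$, then one of the two defining inequalities separates $u$ from $v$, so $|I|\le d_j(u,v)+d_{j-1}(v,u)$.
\end{itemize}
The right side of \eqref{eq:cells} is therefore at most
\[
\sum_{u,v}f_{uv}\big[d_{j(u)}(u,v)+d_{j(v)}(v,u)+d_{j(v)-1}(v,u)\big].
\]
By symmetry of $f$ and \eqref{eq:bellman}, each of the three sums is at most $\Lambda_s$.
\end{proof}

\begin{assumption}\label{asp:sym}
The network is undirected, and each link $\{u,v\}$ is available independently with probability $\pi_{uv}$.
\end{assumption}

In this case write $\lambda=\min_S\pi^+(S)$ for the least expected number of available links across a cut.

\begin{theorem}[The greedy route]\label{thm:greedy}
Under Assumption~\ref{asp:net}, the greedy route visits all agents in expected time at most $12\gamma\Lambda_s$. If $\Lambda_s<\infty$, it has period $\lceil24\gamma\Lambda_s\rceil+1$ when also restarted at each epoch. If Assumption~\ref{asp:sym} holds as well, then
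\begin{equation}\label{eq:mincut}
\Lambda\le\Lambda_s\le2n(1+1/\lambda).
\end{equation}
\end{theorem}
\begin{proof}
Let $u_1,\ldots,u_n$ be the random order of first visits. The expected cover time is $\E\sum_{i<n}h_{T_i}(u_i)$. By Lemma~\ref{lem:greedy}, the $k$th largest term is at most $12\Lambda_s/k$ for every outcome. Summing proves the first claim, and Markov's inequality gives the period.

For \eqref{eq:mincut}, apply tree packing to the weights $2\pi_{uv}/\lambda$. Let $f_{uv}$ be the probability that the tree contains $\{u,v\}$. Then $f$ is symmetric and feasible, and $\sum_u|f_u|=2(n-1)$. By \eqref{eq:indep}, $\norm{f_u}_u\le|f_u|+2/\lambda$.
\end{proof}

The resulting cover time $O(n(1+1/\lambda)\log n)$ is sharp for each $\lambda\le1$. Take $\pi_{uv}=\lambda/(n-1)$ for all pairs. With $k$ agents unvisited, a step finds one with probability at most $k\lambda/(n-1)$. Every route therefore needs $\Omega(n\lambda^{-1}\log n)$ steps on average.

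That example concerns the last agent to be found. The next theorem shows that a power of $\log n$ is needed even for mean ages. Its proof is in the Appendix.

\begin{theorem}[A logarithmic gap is unavoidable]\label{thm:gap}
For infinitely many $n$ there is a network satisfying Assumptions~\ref{asp:net} and \ref{asp:sym} with
\[
\Lambda\le6n\qquad\text{and}\qquad\Delta^*=\Omega\big(n\sqrt{\log n/\log\log n}\big).
\]
\end{theorem}

\section{Future work}

The worst ratio $\Delta^*/\Lambda$ lies between $(\log n)^{1/2-o(1)}$ and $(\log n)^{2+o(1)}$, and we have not determined the exponent. Our routes are computed from known link statistics, so it would be useful to have the token learn its tables with little memory while it estimates. Networks that are correlated in time are also open, since a suspended loop would there resume under changed conditions.

\appendices
\section{Proof of Theorem~\ref{thm:gap}}

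\emph{The network.} Let $L$ be large and $n=L^L$. The agents are the leaves of a complete $L$-ary tree of height $L$. A \emph{block of level $j$} is the set of $L^j$ leaves below a vertex of height $j$. Put $\pi_{uv}=L^{1-2j}$ when the smallest block containing $u$ and $v$ has level $j$.

Two sibling blocks are joined by $1/L$ links on average. Given a cut, take a smallest block that it splits. No child of this block is split, so at least $L-1$ pairs of children are separated. Thus $\lambda\ge1/2$, and $\Lambda\le6n$ by \eqref{eq:mincut}.

For a block of size $b=L^{j-1}$, the probability that a given member has a link leaving the block depends only on $j$. It is at most $\sum_{i\ge j}L^iL^{1-2i}\le2/b$.

\emph{A martingale.} Put $\epsilon=1/200$ and $k=\lfloor\sqrt L/4000\rfloor$. Fix any route and any window of $kn$ consecutive instants. Let $N(C)$ be the number of these instants spent in a block $C$. Choose an agent $z$ uniformly and independently. Let $C_j$ be its block of level $j$, and put
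\[
Z_j=N(C_j)/L^j .
\]
Given the trajectory, $Z_L,Z_{L-1},\ldots,Z_0$ is a nonnegative martingale with $Z_L=k$. The maximal inequality gives
\begin{equation}\label{eq:doob}
\PP[\max\nolimits_jZ_j>16k]\le1/16 .
\end{equation}
Burkholder's inequality \cite[Thm.~3.1]{burkholder} states that the square function of a martingale exceeds $x$ with probability at most $3\sup_j\E|Z_j|/x$. Hence
\begin{equation}\label{eq:burk}
\PP\Big[\sum_j(Z_{j-1}-Z_j)^2>\frac{\epsilon^2L}2\Big]\le\frac{3k}{\epsilon\sqrt{L/2}}\le\frac14 .
\end{equation}

\emph{The token cannot divide its time evenly.} Call a level $j\in\{2,\ldots,L\}$ \emph{flat} if $Z_{j-1}>0$, $Z_j\le16k$ and $|Z_{j-1}-Z_j|\le\epsilon$. Fix $j$ and put $b=L^{j-1}\ge L$.

For a block $C$ of level $j-1$, let $\xi_C(r)$ indicate that the holder has a link leaving $C$ at the token's $r$th instant in $C$ within the window. Extend these sequences by independent variables of the same law. Each indicator uses a fresh network instantiation, and its conditional mean does not depend on the holder. The $\xi_C(r)$ are therefore i.i.d.\ over $C$ and $r$, with mean at most $2/b$.

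If $C$ is visited and does not contain the final position, then $\xi_C(N(C))=1$, because the token left $C$ after its last instant there.

For each integer $0\le a\le16k/\epsilon$, put $I_a=[(a-1)\epsilon b,(a+2)\epsilon b]$. There are at most $1+\sqrt L$ such intervals. For a fixed block of level $j$, let $Y_a$ be the fraction of its $L$ children $C$ with $\xi_C(r)=1$ for some positive integer $r\in I_a$. Then $\E Y_a\le6\epsilon+2/L$ and $\var Y_a\le1/(4L)$. It follows that
\[
\E\max_aY_a\le6\epsilon+\frac2L+\sqrt{\frac{1+\sqrt L}{4L}} .
\]

If level $j$ is flat, then $N(C_{j-1})\in I_a$ for $a=\lfloor Z_j/\epsilon\rfloor$. Given the trajectory, this index depends only on the parent $C_j$. Also, $C_{j-1}$ contains the final position with probability at most $1/L$. Thus, for large $L$,
\[
\PP[j\text{ is flat}]\le\frac1L+\E\max_aY_a\le\frac1{32}.
\]
By Markov's inequality, at least $L/4$ levels are flat with probability at most $1/8$.

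\emph{Conclusion.} Suppose that $z$ is visited, that $\max_jZ_j\le16k$, and that fewer than $L/4$ levels are flat. Then all $Z_j$ are positive, and at least $L/2$ increments exceed $\epsilon$ in absolute value. So the event in \eqref{eq:burk} occurs. Together with \eqref{eq:doob}, this gives
\[
\PP[z\text{ is visited}]\le\frac1{16}+\frac18+\frac14<\frac12 .
\]
Apply this to the window ending at any $t\ge kn$. The average of $\E a_z(t)$ over $z$ is at least $kn/2$, and so $\Delta\ge kn/2$ for every route. Finally, $L\ge\ln n/\ln\ln n$. \hfill$\square$

\end{document}
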